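# Optimal Round–Communication Trade-offs for Linear Regression with Distributed Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear regression with features split among several parties is the basic problem of vertical federated learning. Existing methods either exchange compressed data once or exchange short messages many times. We determine the optimal trade-off between bits and rounds. For $n$ Gaussian samples with $d$ features, an unknown well-conditioned covariance, $K$ parties, $B$ bits and any fixed number $t$ of rounds, the minimax excess risk is of order
$$\min\Big\{1,\ \frac dn+\frac{Kd}{B}+\Big(\frac{d^2}{B}\Big)^{\lceil t/2\rceil}\Big\}.$$
Matching the centralized rate in one or two rounds therefore costs as much as sending the whole data set, while each further pair of rounds can save a polynomial factor. An iterative sketching algorithm attains the rate. Our lower bounds hold for arbitrary protocols. They rest on two structural results about Gaussian matrices restricted to combinatorial rectangles, combined with round elimination.

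## 1 Introduction

In vertical federated learning, several parties hold different features of the same samples and wish to fit a joint model. No party can observe the correlations between its own features and those of the others, yet the regression coefficients depend on all of these correlations. They must be learned through communication, which is costly both in bits and in rounds.

Let $(a_i,y_i)$, $i=1,\dots,n$, be independent copies of $(a,y)\in\mathbb R^d\times\mathbb R$, where
$$a\sim N(0,\Sigma),\qquad y\mid a\sim N(a^\top w,1),\qquad I\preceq\Sigma\preceq\kappa I,\qquad w^\top\Sigma w\le1. \tag{1}$$
Both $\Sigma$ and $w$ are unknown. There are $K$ parties, where $K$ is an even divisor of $d$. Each party sees the labels and its own $d/K$ coordinates of every $a_i$.

*Protocols.* The parties share a random string $R$ and a blackboard. In each of $t$ rounds, all parties simultaneously write a binary message. A message is any measurable function of the sender's data, $R$ and the earlier rounds, and it belongs to a prefix-free code determined by $R$ and the earlier rounds. The expected total length must be at most $B$ under every distribution in (1). At the end, each party uses its data, $R$ and the blackboard to estimate its own block of $w$. The *minimax excess risk* is
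$$\mathcal R(n,B,t)=\inf_{\text{protocols}}\ \sup_{\Sigma,w}\ \mathbb E\,(\widehat w-w)^\top\Sigma(\widehat w-w).$$
With unlimited communication it is of order $\min\{1,d/n\}$. We ask how many bits are needed to reach this rate in $t$ rounds.

### 1.1 Our Contributions

We answer the question up to constant factors for every fixed $t$. Put $r=\lceil t/2\rceil$. For fixed $t$ and $\kappa\ge6$, and all sufficiently large $d$, Theorems 1–3 give
$$\mathcal R(n,B,t)\asymp\min\Big\{1,\ \frac dn+\frac{Kd}{B}+\Big(\frac{d^2}{B}\Big)^{r}\Big\}, \tag{2}$$
uniformly in $n$, $B$ and $K$. Once $n/d$ exceeds a large constant, the number of bits necessary and sufficient for risk $O(d/n)$ is therefore
$$\Theta\big(Kn+d^2(n/d)^{1/r}\big). \tag{3}$$

| Rounds | Bits needed for the centralized rate |
|---|---|
| 1 or 2 | $nd$ |
| 3 or 4 | $Kn+d^{3/2}n^{1/2}$ |
| 5 or 6 | $Kn+d^{5/3}n^{1/3}$ |

Thus no one-shot method can compress the data below a constant number of bits per entry without losing statistical efficiency. Interaction, on the other hand, produces an infinite hierarchy. For $K=2$ and $n=d^2$ the cost is $d^{2+1/r}$, so no fixed number of rounds is optimal. For $K=2$ and $n=d^\gamma$ with $\gamma>2$, the least number of rounds that achieves the optimal $O(n)$ bits is exactly $2\lceil(\gamma-1)/(\gamma-2)\rceil-1$. The hierarchy collapses when $K=d$, where $\Omega(nd)$ bits are needed for any number of rounds.

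Our main contribution is the lower bound $(d^2/B)^r$. In the relevant regime $B\gg d^2$, the parties can afford to exchange entire $d\times d$ matrices, and each message may depend on all $n$ samples jointly. We show that a protocol nevertheless measures an unknown cross-covariance accurately only on a low-dimensional subspace. Moreover, this subspace is fixed before the last reply is sent. These two facts let us remove one round trip at a time.

### 1.2 Prior Work

When the *samples* are split, minimax communication bounds for regression go back to [8, 5], and one round of averaging is essentially optimal if each machine has enough data. For split *features*, LOCO [11] exchanges random projections once, and DECO [22] decorrelates the features before fitting locally. These works give upper bounds for particular methods and leave open the counterpart of the minimax theory of [8]. The multi-round optimization lower bounds of [1], and of [6] for split features, restrict the operations an algorithm may perform.

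The closest information-theoretic results concern correlations. Hadar, Liu, Polyanskiy and Shayevitz [10] proved that estimating one correlation with $B$ bits has risk $\Theta(1/B)$, and that interaction does not help. Rahmani, Yassaee and Aref [16] proved that estimating a $d_1\times d_2$ cross-covariance to operator-norm error $\varepsilon$ takes $\widetilde\Theta(d_1d_2/\varepsilon^2)$ bits interactively. Inserting such an estimate into the normal equations corresponds to the first row of our table. Liu [12] showed that interaction helps in nonparametric estimation with split coordinates.

More recently, Auddy, Cai and Chakraborty [2] studied interaction in vertical regression under differential privacy, and [17] gave matching bounds on the total number of bits for feature-distributed high-dimensional estimation and inference. To our knowledge, (2) is the first characterization of the joint dependence on bits and rounds for regression with split features.

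We use several known ideas. Our algorithm is a quantized form of iterative sketching [15], in which a single sketch serves as a fixed preconditioner and the error falls geometrically, as in [7]. The hard instance combines pointer chasing [14] with a tridiagonal chain in the style of [13]. Conditioning on part of each party's input is a device from [3], and reducing correlated inputs to independent ones through shared randomness appears in [10]. Lemma 4 is a van Trees identity [9] on the orthogonal group (see also [21]). Bounding Fisher information by message length follows the approach of [4].

### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_A^2=v^\top Av$. The $i$-th column of $A$ is $A_{*i}$, and $e_i$ is a standard basis vector. For symmetric $A$, $A_+$ is its positive part. For a symmetric operator $D$ on a space of matrices, $D[Y]=\langle Y,DY\rangle$. A *standard Gaussian* matrix has independent $N(0,1)$ entries. Entropy $H$ is in nats. The letters $c,C$ denote positive absolute constants that may change from line to line.

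## 2 An Iterative Approach and Its Optimality

Algorithm 1 spends its first round on a coarse sketch of $\Sigma$. It then uses two rounds per iteration, one to assemble residuals and one to assemble the gradient.

Numbers are sent by subtractive dithering [18]. To write $\theta$ *with step* $h$, a party takes a fresh uniform $\delta\in[-\frac12,\frac12]$ from $R$ and writes the integer $k$ nearest to $\theta/h+\delta$. It uses a prefix-free code of length at most $C\log_2(2+|k|)$. Everyone decodes $h(k-\delta)$. The decoding error is uniform on $[-h/2,h/2]$ and independent of the data and of all earlier dithers.

> **Algorithm 1: Iterative regression with distributed features**
>
> **Input:** disjoint batches of samples $I_0,I_1$ of size $s$ and $I_2,\dots,I_r$ of size $N$.
>
> **Round 1.** Write all features in $I_0\cup I_1$ and the labels in $I_1$ with step 1. From the decoded values $\widetilde a_i,\widetilde y_i$, form
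> $$\widehat\Sigma=\tfrac1s\textstyle\sum_{I_0}\widetilde a_i\widetilde a_i^\top-\tfrac1{12}I,\qquad g^{(1)}=\tfrac1s\sum_{I_1}\widetilde y_i\widetilde a_i.$$
> Replace $\widehat\Sigma$ by $I$ if it is not positive definite. Let Proj be the projection onto the Euclidean unit ball in the norm $\|\cdot\|_{\widehat\Sigma}$. Set $w^{(1)}=\operatorname{Proj}(\widehat\Sigma^{-1}g^{(1)})$.
>
> **For** $j=2,\dots,r$:
>
> - **Round $2j-2$.** For $i\in I_j$, each party writes its additive share of $y_i-a_i^\top w^{(j-1)}$ with step $K^{-1/2}$. The label belongs to the first party's share. Let $\rho_i$ be the sum of the decoded shares.
> - **Round $2j-1$.** Each party writes its block of $\frac1N\sum_{I_j}\rho_ia_i$ with step $N^{-1/2}$. Let $g^{(j)}$ be the decoded vector.
> - Set $w^{(j)}=\operatorname{Proj}(w^{(j-1)}+\widehat\Sigma^{-1}g^{(j)})$.
>
> **Output:** $w^{(r)}$.

**Theorem 1.** *Let $r=\lceil t/2\rceil\le d$, $\kappa\le e^d$ and $L=\log_2(2\kappa)$. Then*
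$$\mathcal R(n,B,t)\le Cr\Big(\frac dn+\frac{LKd}{B}\Big)+\Big(\frac{CLd^2}{B}\Big)^r .$$
*Whenever the right side is less than one, Algorithm 1 attains it for suitable $s$ and $N$.*

The next two theorems show that all three terms are necessary.

**Theorem 2.** *Let $r=\lceil t/2\rceil$, $\kappa\ge6$ and $d\ge40r$. For every $n$ and $K$,*
$$\mathcal R(n,B,t)\ge\Big(\frac{c\,d^2}{r^2B+d^2}\Big)^r .$$

**Theorem 3.** *Let $\kappa\ge6$ and $d\ge40$. For every $t$,*
$$\mathcal R(n,B,t)\ge c\min\Big\{1,\ \frac dn+\frac{Kd}{B}\Big\}.$$

The zero estimator has risk at most one, so these theorems imply (2).

*Communication cost of Algorithm 1.* The algorithm uses $2r-1$ rounds and $O(L(sd+rKN))$ expected bits. Only one party needs the labels, and every party learns the whole estimate. Hence (2) also holds when a single party holds the labels, or when the estimate must be computable from the blackboard alone.

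We prove Theorem 2 next. Theorems 1 and 3 are proved in Appendices C and D.

## 3 Proof of Theorem 2

We work with two players, Alice and Bob. A *link* of dimensions $(p,m)$ is built from three independent objects: a Haar orthogonal matrix $O=[\,U\ \ U_\perp\,]$ of order $p+m$, where $U$ has $p$ columns, and standard Gaussian matrices $Z\in\mathbb R^{n\times(p+m)}$ and $\Xi\in\mathbb R^{n\times p}$. Put
$$X=ZU+\Xi,\qquad W=ZU_\perp .$$
Alice holds $X$ and Bob holds $Z$. Neither sees $O$. Given $(O,ZU)$, the matrices $\Xi$ and $W$ are independent and standard Gaussian, $X$ is a function of $\Xi$, and $Z$ is a function of $W$.

Our first lemma relates the estimation of $Uv$ to the matrix $W^\top\Xi$. Lemmas 4–6 are proved in Appendix B.

**Lemma 4.** *Let $\omega$ be independent of the link. Let the vectors $v,q$ in the unit ball of $\mathbb R^p$ and the $C^1$ map $\psi:\mathbb R^{p+m}\to\mathbb R^{p+m}$ be measurable functions of $(X,Z,\omega)$. Suppose that $\psi$ and its Jacobian $\nabla\psi$ are bounded on the unit ball by a deterministic constant. Then, with both evaluated at $Uv$,*
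$$\mathbb E\big[\langle q,v\rangle\operatorname{tr}(U_\perp^\top\nabla\psi\,U_\perp)\big]=m\,\mathbb E\langle Uq,\psi\rangle-\mathbb E\big[\psi^\top U_\perp W^\top\Xi q\big].$$

The last term is controlled by two structural results. Let $\Xi\in\mathbb R^{n\times p}$ and $W\in\mathbb R^{n\times m}$ be independent and standard Gaussian. Let $\Pi$ be a countably valued function of them, with finite entropy, whose level sets are rectangles:
$$\{\Pi=\pi\}=\{\Xi\in\mathcal A_\pi\}\cap\{W\in\mathcal B_\pi\}.$$
Define the operator $M_\pi$ by $M_\pi[Y]=\mathbb E[\langle\Xi,Y\rangle^2\mid\Xi\in\mathcal A_\pi]$, and let $D_\pi=(M_\pi-2I)_+$. Define a positive semidefinite $p\times p$ matrix $P$ by
$$q^\top Pq=\sum_{i=1}^mD_\Pi[W_{*i}\,q^\top]\qquad(q\in\mathbb R^p). \tag{4}$$
The matrix $P$ records the directions that the protocol has measured accurately. It depends on $\Pi$ only through Alice's side $\mathcal A_\Pi$ of the rectangle.

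**Lemma 5.** $\ \mathbb E\operatorname{tr}P\le12\max\{p,m\}\,H(\Pi)$.

**Lemma 6.** *Let $u=u(\Xi,\Pi)\in\mathbb R^m$ and $q=q(W,\Pi)\in\mathbb R^p$ have norm at most one. Then*
$$\big(\mathbb E\,u^\top W^\top\Xi q\big)^2\le16H(\Pi)+48p+\mathbb E\,q^\top Pq+\frac{\mathbb E\operatorname{tr}P}{4p}.$$

We now join links into a chain. Let $p$ be a positive multiple of 4, let $m=3p$, and let $J=[\,I_p\ \ 0\,]\in\mathbb R^{p\times4p}$. Take $r$ independent links and an independent uniform unit vector $v_0\in\mathbb R^p$. Define
$$v_j=JU_jv_{j-1},\qquad j=1,\dots,r.$$
Alice holds $X_1,\dots,X_r$, and Bob holds $v_0,Z_1,\dots,Z_r$. An *$(r,B)$-protocol* uses independent shared randomness $R$ and $2r$ alternating messages, beginning with Alice. Its transcript $\Pi$ is countably valued and satisfies $H(\Pi\mid R)\le B$.

**Lemma 7.** *At the end of an $(r,B)$-protocol, let Alice output a subspace $V\subset\mathbb R^p$ of dimension at most $p/4$. Then*
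$$\mathbb E\ln\operatorname{dist}(v_r,V)\ge-\tfrac12\ln2+r\ln\eta,\qquad\text{where}\quad\eta=\frac{p}{512\sqrt{B+p^2}}.$$

*Proof.* We use induction on $r$. For $r=0$, the subspace is independent of $v_0$, and we may enlarge it to dimension $p/4$. The squared distance is then $\mathrm{Beta}(3p/8,p/8)$. Its reciprocal has mean $(p-2)/(3p/4-2)\le2$, and Jensen's inequality gives the claim.

Let $r\ge1$, and drop the subscript from the last link. Let $\omega$ consist of $R$, $v_0$ and all variables of the first $r-1$ links. Let $\Pi^-$ be the transcript without Bob's last message.

*Step 1: the accurately measured subspace.* Condition on $\mathcal F=(\omega,O,ZU)$. Then $\Xi$ and $W$ are independent and standard Gaussian, and the level sets of $\Pi$ are rectangles. We take $\mathcal A_\pi$ to be the set of $\Xi$ for which Alice, on receiving Bob's messages in $\pi$, sends her messages in $\pi$. This set depends only on $(\pi^-,R,X_{<r},ZU)$. Hence the matrix $P$ of (4) is a function of $O$ and
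$$\mathcal G=(R,\ X_{<r},\ Z,\ \Pi^-).$$
Since $H(\Pi\mid\mathcal F)\le B$, Lemma 5 gives $\mathbb E\operatorname{tr}P\le36pB$.

Given $(R,X_{<r},Z)$, the pair $(X,O)$ is independent of $\omega$. Under this conditioning, each event $\{\Pi^-=\pi^-\}$ is the intersection of a condition on $X$, from Alice's messages, and a condition on $\omega$, from Bob's. So $(X,O)$ and $\omega$ remain independent given $\mathcal G$. Therefore
$$\overline P:=\mathbb E[P\mid\mathcal G]=\mathbb E[P\mid\mathcal G,\omega]. \tag{5}$$
Let $V'$ be the span of $p/4$ leading eigenvectors of $\overline P$, chosen measurably.

*Step 2: removing a round trip.* Build a protocol for the first $r-1$ links as follows. Add $(X,Z)$ to the shared randomness, and run the first $2r-2$ messages of the original protocol. This is an $(r-1,B)$-protocol. At its end Alice can compute her next message without sending it. She therefore knows $\mathcal G$ and can output $V'$. By induction, $\delta'=\operatorname{dist}(v_{r-1},V')$ satisfies
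$$\mathbb E\ln\delta'\ge-\tfrac12\ln2+(r-1)\ln\eta. \tag{6}$$
In particular, $\delta'>0$ almost surely.

*Step 3: a poorly measured direction.* Let $q$ be the unit vector along the projection of $v_{r-1}$ onto $(V')^\perp$. Then $\langle q,v_{r-1}\rangle=\delta'$, and $q$ is a function of $(\mathcal G,\omega)$. By (5) and the choice of $V'$,
$$\mathbb E\,q^\top Pq=\mathbb E\,q^\top\overline Pq\le\frac4p\,\mathbb E\operatorname{tr}\overline P\le144B.$$
Given $\mathcal F$, the vector $q$ is a function of $(W,\Pi)$. Apply Lemma 6 conditionally on $\mathcal F$ and average, using Jensen's inequality. For every $u=u(\mathcal F,\Xi,\Pi)$ of norm at most one, we obtain
$$\big|\mathbb E\,u^\top W^\top\Xi q\big|\le\sqrt{169B+48p}. \tag{7}$$

*Step 4: the remaining error.* Let $Q$ be the orthogonal projection onto $V^\perp$, and put $\delta=\|Qv_r\|$. For $\tau>0$ define
$$\psi(x)=\frac{J^\top QJx}{\sqrt{\|QJx\|^2+\tau^2}}.$$
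The objects $q$, $v_{r-1}$ and $\psi$ are functions of $(X,Z,\omega)$, and $\|\psi\|\le1$, $\|\nabla\psi\|\le1/\tau$. So Lemma 4 applies with $v=v_{r-1}$. Because Alice computes $V$, the vector $u=U_\perp^\top\psi(Uv_{r-1})$ is a function of $(\mathcal F,\Xi,\Pi)$. Lemma 4 and (7) give
$$\mathbb E\big[\delta'\operatorname{tr}(U_\perp^\top\nabla\psi\,U_\perp)\big]\le3p+\sqrt{169B+48p}\le16\sqrt{B+p^2}. \tag{8}$$

Let $Q'$ project onto the orthogonal complement of $V+\operatorname{span}(v_r)$. Its rank is at least $3p/4-1\ge p/2$. At $x=Uv_{r-1}$,
$$\nabla\psi=\frac{J^\top QJ-\psi\psi^\top}{\sqrt{\delta^2+\tau^2}}\succeq\frac{J^\top Q'J}{\sqrt{\delta^2+\tau^2}}.$$
Put $T=JU_\perp U_\perp^\top J^\top$, so that $0\preceq T\preceq I$. The quantity $\operatorname{tr}(Q'T)$ is at least the sum of the $p/2$ smallest eigenvalues of $T$. Their product is at least $\det T$, so their sum is at least $\Lambda=\frac p2(\det T)^{2/p}$. Thus (8) yields
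$$\mathbb E\,\frac{\Lambda\delta'}{\sqrt{\delta^2+\tau^2}}\le16\sqrt{B+p^2}.$$
Proposition 9 in Appendix A gives $\mathbb E\ln\Lambda\ge\ln(p/32)$. By Jensen's inequality,
$$\mathbb E\ln\sqrt{\delta^2+\tau^2}\ge\mathbb E\ln\delta'+\ln\eta.$$
Let $\tau\downarrow0$, and use monotone convergence and (6). ∎

**Proof of Theorem 2.** Take $p=4\lfloor d/(40r)\rfloor\ge d/(20r)$. Alice simulates the first $K/2$ parties and Bob the others. We turn each row of the chain's data into a regression sample.

Write $x_j,z_j,\xi_j$ for the corresponding rows of $X_j,Z_j,\Xi_j$, so that $x_j=U_j^\top z_j+\xi_j$. From shared randomness, draw independent variables
$$y_0\sim N(0,1),\qquad h_1,\dots,h_{r+1}\sim N(0,I_p),\qquad\xi_{r+1}\sim N(0,\tfrac53I_p),$$
and $\zeta_1,\dots,\zeta_r\sim N(0,2I-\frac58J^\top J)$. Bob transforms a further shared standard Gaussian vector into $\zeta_0\sim N(0,\frac{19}8I_p-v_0v_0^\top)$. The label is $y=\sqrt{3/2}\,y_0$. With $1\le j\le r$, the features are
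$$\begin{aligned}
\text{Alice:}&\quad x_j'=x_j+h_j,& x_{r+1}'&=h_{r+1}+\xi_{r+1},\\
\text{Bob:}&\quad z_j'=z_j+J^\top h_{j+1}+\zeta_j,& z_0'&=y_0v_0+h_1+\zeta_0.
\end{aligned}$$
Each player has at most $5rp\le d/2$ features. Pad both to $d/2$ with independent standard Gaussians.

Given $v_0,O_1,\dots,O_r$, the samples are i.i.d. and jointly Gaussian. In the order $z_0',x_1',z_1',\dots,z_r',x_{r+1}'$, the covariance $\Sigma$ is block tridiagonal. Its diagonal blocks are
$$\operatorname{Var}z_0'=\tfrac{27}8I,\quad\operatorname{Var}x_j'=3I,\quad\operatorname{Var}z_j'=3I+\tfrac38J^\top J,\quad\operatorname{Var}x_{r+1}'=\tfrac83I.$$
Its off-diagonal blocks are
$$\operatorname{Cov}(x_1',z_0')=I,\qquad\operatorname{Cov}(z_j',x_j')=U_j,\qquad\operatorname{Cov}(x_{j+1}',z_j')=J.$$
Hence $\|\Sigma\|\le\frac{27}8+2<6$. Each block contains its own independent summand, $\xi_j$ or $\zeta_j$, with covariance at least $I$. Hence $\Sigma\succeq I$.

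Define a vector $b$, zero on the padding, by
$$b_{z_0'}=\tfrac13v_0,\qquad b_{x_j'}=-8^{-j}v_{j-1}\ \ (1\le j\le r+1),\qquad b_{z_j'}=\tfrac138^{-j}U_jv_{j-1}\ \ (1\le j\le r).$$
Using $U_j^\top U_j=I$, the blocks of $\Sigma b$ are
$$\begin{aligned}
z_0':&\quad(\tfrac98-\tfrac18)v_0=v_0,\\
x_j':&\quad8^{-j}(\tfrac83-3+\tfrac13)v_{j-1}=0,\\
z_j':&\quad8^{-j}\big(-U_jv_{j-1}+U_jv_{j-1}+\tfrac18J^\top v_j-\tfrac18J^\top v_j\big)=0,\\
x_{r+1}':&\quad8^{-r}(\tfrac13-\tfrac13)v_r=0.
\end{aligned}$$
So $\Sigma b$ is the covariance of the features with $y_0$, and the variance of $y_0$ explained by the features is $b^\top\Sigma b=1/3$. Model (1) therefore holds with $w=\sqrt{3/2}\,b$, unit noise variance and $w^\top\Sigma w=1/2$.

Run any $t$-round regression protocol on these samples, padded to $2r$ rounds. Let $\alpha_\ell$ and $\beta_\ell$ be the messages of Alice's and Bob's parties in round $\ell$. They can be sent alternately in the order
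$$\alpha_1;\quad(\beta_1,\beta_2);\quad(\alpha_2,\alpha_3);\quad\dots;\quad(\beta_{2r-1},\beta_{2r}),$$
and Alice can compute $\alpha_{2r}$ herself. The original transcript is prefix-free given $R$ and has expected length at most $B$. So $H(\Pi\mid R)\le B\ln2$, and we have an $(r,B)$-protocol.

Alice's parties estimate the block $w_{x_{r+1}'}=-\sqrt{3/2}\,8^{-r-1}v_r$. Let $V$ be the span of their estimate. Since $\Sigma\succeq I$, Lemma 7 and Jensen's inequality show that the average risk is at least
$$\tfrac32\,64^{-r-1}\,\mathbb E\operatorname{dist}(v_r,V)^2\ \ge\ \tfrac34\,64^{-r-1}\eta^{2r}\ \ge\ \Big(\frac{c\,d^2}{r^2B+d^2}\Big)^r .$$
The worst-case risk is at least the average risk. ∎

## 4 Conclusion and Open Problems

We have determined the minimax risk of well-conditioned Gaussian regression with distributed features for every fixed number of rounds. One coarse sketch followed by residual corrections is optimal among all protocols.

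When the number of rounds grows with $d$, our bounds on the required communication differ by factors polynomial in $t$, and it would be good to close this gap. Our hard instances have constant condition number and signal-to-noise ratio, so the sharp dependence on these two parameters remains open. Very unequal splits of the features may also lead to a different trade-off.

## Appendix A: Preliminary results

**Proposition 8.** *Let $g$ be a standard Gaussian vector.*

*(a) For every event $\mathcal E$ of probability $e^{-\alpha}$, $\ \|\mathbb E[g\mid\mathcal E]\|^2\le2\alpha$. Hence $\mathbb E\|\mathbb E[g\mid S]\|^2\le2H(S)$ for every discrete random variable $S$.*

*(b) Let $\Pr(g\in\mathcal A)=e^{-\alpha}$ and $M=\mathbb E[gg^\top\mid g\in\mathcal A]$. Write $M=I+D+F$ with $D=(M-2I)_+$. Then $\operatorname{tr}D\le4\alpha$, $\|F\|\le1$ and $\|F\|_F^2\le16\alpha$.*

*Proof.* (a) Let $\mu=\mathbb E[g\mid\mathcal E]$. Jensen's inequality gives
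$$e^{\|\mu\|^2}\le\mathbb E[e^{\langle\mu,g\rangle}\mid\mathcal E]\le e^{\alpha+\|\mu\|^2/2}.$$
For the second claim, average over the events $\{S=s\}$.

(b) The conditional law has relative entropy $\alpha$ with respect to the standard Gaussian. Its differential entropy is at most that of $N(0,M)$. So the eigenvalues $\lambda_i$ of $M$ satisfy
$$\sum_i\phi(\lambda_i)\le2\alpha,\qquad\phi(\lambda)=\lambda-1-\ln\lambda.$$
On $(0,2]$ we have $\phi''\ge1/4$, so $\phi(\lambda)\ge(\lambda-1)^2/8$. On $[2,\infty)$ we have $\phi'\ge1/2$, so $\phi(\lambda)\ge1/8+(\lambda-2)/2$. The eigenvalues of $F$ are $\min\{\lambda_i,2\}-1\in[-1,1]$. Summing gives $\|F\|_F^2/8+\operatorname{tr}D/2\le2\alpha$. ∎

**Proposition 9.** *The matrix $T$ in the proof of Lemma 7 satisfies $\mathbb E\ln\det T\ge-p\ln4$.*

*Proof.* Let $\Gamma\in\mathbb R^{p\times4p}$ be standard Gaussian, and let $\Gamma_2$ consist of its last $3p$ columns. Then $JO$ has the law of $(\Gamma\Gamma^\top)^{-1/2}\Gamma$. So $\det T$ has the law of $\det(\Gamma_2\Gamma_2^\top)/\det(\Gamma\Gamma^\top)$. The Wishart means are $\mathbb E\,\Gamma\Gamma^\top=4pI$ and $\mathbb E(\Gamma_2\Gamma_2^\top)^{-1}=I/(2p-1)$. Concavity of $\ln\det$ gives
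$$\mathbb E\ln\det T\ge p\ln(2p-1)-p\ln(4p)\ge-p\ln4.\qquad∎$$

## Appendix B: Proofs of Lemmas 4–6

*Proof of Lemma 4.* Fix $(X,Z,\omega)$, which fixes $q$, $v$ and $\psi$. The conditional density of $O$ with respect to Haar measure is proportional to $f(O)=\exp(-\|X-ZU\|_F^2/2)$. For $i\le m$, let $\partial_i$ denote the derivative at $\theta=0$ along $O\mapsto Oe^{\theta A_i}$, where
$$A_i=\begin{pmatrix}0&-qe_i^\top\\e_iq^\top&0\end{pmatrix}.$$
Then $\partial_iU=U_\perp e_iq^\top$ and $\partial_iU_\perp=-Uqe_i^\top$. With $\varphi_i=e_i^\top U_\perp^\top\psi(Uv)$, it follows that
$$\partial_i\ln f=e_i^\top W^\top\Xi q,\qquad\partial_i\varphi_i=-\langle Uq,\psi\rangle+\langle q,v\rangle\,e_i^\top U_\perp^\top\nabla\psi\,U_\perp e_i.$$
Since $A_i$ is skew-symmetric, invariance of Haar measure gives $\int\partial_i(f\varphi_i)\,dO=0$. Divide by $\int f\,dO$, sum over $i$, and average over $(X,Z,\omega)$. All terms are integrable by the boundedness assumptions. ∎

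*Proof of Lemma 5.* Let $e^{-\alpha}$ and $e^{-\beta}$ be the Gaussian measures of $\mathcal A_\Pi$ and $\mathcal B_\Pi$. Then $\mathbb E(\alpha+\beta)=H(\Pi)$.

Decompose $M_\Pi=I+D_\Pi+F$ as in Proposition 8(b). View these operators as $p\times p$ arrays of $n\times n$ blocks, indexed by the columns of $\Xi$. Let $\overline D$ and $\overline F$ be the sums of the diagonal blocks of $D_\Pi$ and $F$. Then $\overline D\succeq0$ and
$$\mathbb E[\Xi\Xi^\top\mid\Pi]=pI+\overline D+\overline F,\qquad\operatorname{tr}\overline D\le4\alpha,\quad\|\overline F\|\le p,\quad\|\overline F\|_F^2\le16p\alpha.$$
In the same way, with $\overline D'\succeq0$,
$$\mathbb E[WW^\top\mid\Pi]=mI+\overline D'+\overline F',\qquad\operatorname{tr}\overline D'\le4\beta,\quad\|\overline F'\|\le m,\quad\|\overline F'\|_F^2\le16m\beta. \tag{9}$$
The matrices $\Xi$ and $W$ are independent both unconditionally and given $\Pi$. Therefore
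$$0=\mathbb E\operatorname{tr}\big[(\Xi\Xi^\top-pI)(WW^\top-mI)\big]=\mathbb E\operatorname{tr}\big[(\overline D+\overline F)(\overline D'+\overline F')\big]. \tag{10}$$
In the expansion of the last trace, the three terms containing $\overline F$ or $\overline F'$ are bounded by multiples of $\alpha+\beta$. So all four terms are integrable.

By (4), $\operatorname{tr}P=\operatorname{tr}(\overline DWW^\top)$. Using (9) and then (10),
$$\begin{aligned}
\mathbb E\operatorname{tr}P&=m\,\mathbb E\operatorname{tr}\overline D-\mathbb E\operatorname{tr}\big[\overline F(\overline D'+\overline F')\big]\\
&\le\mathbb E\big[4m\alpha+4p\beta+16\sqrt{pm\alpha\beta}\big]\le12\max\{p,m\}H(\Pi).\qquad∎
\end{aligned}$$

*Proof of Lemma 6.* Using fresh randomness, round each coordinate of $q$ independently and without bias to a neighbouring point of $p^{-1/2}\mathbb Z$. Call the result $q'$. Given $(\Xi,W)$, it has mean $q$ and covariance at most $I/(4p)$. Also $\|q'\|\le2$, so $\sqrt p\,q'$ is an integer vector of $\ell_1$-norm at most $2p$. Thus $q'$ takes at most $2^p\binom{3p}{p}\le e^{3p}$ values.

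Let $\nu=\mathbb E[W\mid\Pi,q']$. Proposition 8(a) gives $\mathbb E\|\nu\|_F^2\le2H(\Pi)+6p$. Given $\Pi$, the matrix $\Xi$ is independent of $(W,q')$. Hence
$$\mathbb E\,u^\top W^\top\Xi q=\mathbb E\,u^\top W^\top\Xi q'=\mathbb E\,u^\top\nu^\top\Xi q'.$$
The square of this quantity is at most
$$\mathbb E\|\nu^\top\Xi q'\|^2=\mathbb E\sum_iM_\Pi[\nu_{*i}q'^\top]\le8\,\mathbb E\|\nu\|_F^2+\mathbb E\sum_iD_\Pi[\nu_{*i}q'^\top],$$
where we used $M_\Pi\preceq2I+D_\Pi$ and $\|q'\|\le2$. The form $D_\Pi[\cdot]$ is convex. By Jensen's inequality given $(\Pi,q')$, the last term is at most
$$\mathbb E\,q'^\top Pq'\le\mathbb E\,q^\top Pq+\frac{\mathbb E\operatorname{tr}P}{4p}.\qquad∎$$

## Appendix C: Proof of Theorem 1

Assume first that $s,N\ge C_0d$, where $C_0\ge10$ is a sufficiently large constant. Put $w^{(0)}=0$.

*Gradient noise.* Write $g^{(j)}=\Sigma(w-w^{(j-1)})+\nu_j$. The batches are disjoint and the dithering errors are independent and centered. So $\nu_j$ has mean zero given the earlier batches and their dithers. For Gaussian $a$ and fixed $x$,
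$$\mathbb E\big[(a^\top x)^2\|a\|_{\Sigma^{-1}}^2\big]=(d+2)\|x\|_\Sigma^2.$$
The total dithering error in each $\rho_i$ has variance $1/12$, and $\Sigma^{-1}\preceq I$. Bounding variances by second moments, we get
$$\mathbb E\|\nu_1\|_{\Sigma^{-1}}^2\le\frac{4d}s,\qquad\mathbb E\big[\|\nu_j\|_{\Sigma^{-1}}^2\mid\text{past}\big]\le\frac{2d}N\big(1+\|w^{(j-1)}-w\|_\Sigma^2\big)\quad(j\ge2). \tag{11}$$

*The sketch.* Let $\Delta=\|\Sigma^{-1/2}\widehat\Sigma\,\Sigma^{-1/2}-I\|$, computed before any replacement of $\widehat\Sigma$. We use the following bound [20, Theorem 4.6.1 and its proof]. For $s$ independent, centered, isotropic vectors in $\mathbb R^d$ with sub-Gaussian norm at most a constant, the empirical second moment is within $C\max\{\epsilon,\epsilon^2\}$ of $I$ with probability at least $1-2e^{-x^2}$, where $\epsilon=(\sqrt d+x)/\sqrt s$.

Apply this to $(\Sigma+I/12)^{-1/2}\widetilde a_i$, and note that $\Sigma+I/12\preceq\frac{13}{12}\Sigma$. Integrating the tail gives
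$$\mathbb E\min\{\Delta,1\}^{2j}\le(Cd/s)^j\quad(0\le j\le d),\qquad\Pr(\Delta>1/5)\le2e^{-cs}. \tag{12}$$

*Contraction.* Condition on a sketch with $\Delta\le1/5$. Then $\frac45\Sigma\preceq\widehat\Sigma\preceq\frac65\Sigma$. In the norm $\|\cdot\|_{\widehat\Sigma}$, the operator $I-\widehat\Sigma^{-1}\Sigma$ has norm at most $\lambda=5\Delta/4\le1/4$. Since $\|w\|\le1$, the projection does not increase the distance to $w$.

Let $E_j$ be the conditional expectation of $\|w^{(j)}-w\|_{\widehat\Sigma}^2$. By (11),
$$E_1\le\tfrac65\lambda^2+\frac{5d}s,\qquad E_j\le\lambda^2E_{j-1}+\frac{5d}{2N}\big(1+\tfrac54E_{j-1}\big)\quad(j\ge2).$$
By induction $E_j\le1$ for all $j\ge1$. So $E_j\le\lambda^2E_{j-1}+6d/N$ for $j\ge2$, and
$$E_r\le\lambda^{2r-2}\Big(\tfrac65\lambda^2+\frac{5d}s\Big)+\frac{7d}N.$$
On the event $\Delta>1/5$, the loss is at most $4\kappa$. Since $\kappa\le e^d$, $r\le d$ and $s\ge C_0d$, this event contributes at most $8e^{-cs/2}\le(Cd/s)^r$. With (12), we conclude that
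$$\mathbb E\|w^{(r)}-w\|_\Sigma^2\le(Cd/s)^r+Cd/N. \tag{13}$$

*Communication.* By concavity of the logarithm, writing a random vector $\theta\in\mathbb R^\ell$ with step $h$ takes at most $C\ell\log_2(2+\mathbb E\|\theta\|^2/(\ell h^2))$ expected bits. Round 1 thus costs at most $CLsd$.

All iterates lie in the unit ball. So the $K$ shares of one residual have total second moment at most $2\kappa+4$, and a residual round costs at most $CLKN$. By (11), a gradient has second moment at most $C\kappa^2$. A gradient round therefore costs at most $Cd\log_2(2+C\kappa^2N/d)\le CLN$. The total is at most $C_1L(sd+rKN)$ for an absolute constant $C_1$.

*Parameters.* Choose
$$s=\Big\lfloor\min\Big\{\frac n4,\frac B{2C_1Ld}\Big\}\Big\rfloor,\qquad N=\Big\lfloor\min\Big\{\frac n{2r},\frac B{2C_1LrK}\Big\}\Big\rfloor.$$
These respect the sample and bit budgets. If $s,N\ge C_0d$, then (13) gives the theorem. Here we use $(Cd/s)^r\le Cd/s$ in the case $s=\lfloor n/4\rfloor$. Otherwise the claimed bound is at least one for a large enough $C$, and the zero estimator attains it. ∎

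## Appendix D: Proof of Theorem 3

The bound $c\min\{1,d/n\}$ is classical and holds without any communication constraint. Take $\Sigma=I$ and $w\in\{\pm\theta\}^d$ with $\theta^2=\frac14\min\{1/d,1/n\}$. Neighbouring hypotheses have relative entropy $2n\theta^2\le1/2$, so Assouad's lemma [19, Theorem 2.12] gives risk at least $cd\theta^2$. It remains to prove the bound $c\min\{1,Kd/B\}$.

Take one link with $p=\lceil K/4\rceil$ and $m=d/2-p\ge d/5$. Let $v=p^{-1/2}(1,\dots,1)^\top$. For each row $(x,z)$ of $(X,Z)$, draw shared $y_0\sim N(0,1)$ and $\zeta\sim N(0,I)$, and set
$$x'=x+y_0v,\qquad z'=z+\zeta,\qquad y=\sqrt{5/3}\,y_0.$$
Party $i\le p$ holds coordinate $i$ of $x'$. The last $K/2$ parties hold $z'$, and we merge them into Bob. All other features are independent standard Gaussians taken from the shared randomness $R$.

Given $O$, the covariance of $(x',z')$ is
$$\begin{pmatrix}2I+vv^\top&U^\top\\U&2I\end{pmatrix},$$
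which lies between $I$ and $4I$. It maps $(\frac25v,-\frac15Uv)$ to $(v,0)$. So (1) holds with $w=\sqrt{5/3}\,(\frac25v,-\frac15Uv)$ and $w^\top\Sigma w=2/3$.

Rescale Bob's output to an estimate of $Uv$ and project it onto the unit ball. Call the result $\widehat b$, and put $\varepsilon^2=\mathbb E\|\widehat b-Uv\|^2$. The average regression risk is at least $\varepsilon^2/15$.

Let $\mathcal F=(R,O,ZU)$. Given $\mathcal F$, the columns of $\Xi$ and the matrix $W$ are independent and held by different players. Each level set of the transcript $\Pi$ is a product set, so they remain independent given $(\mathcal F,\Pi)$. Also $H(\Pi\mid\mathcal F)\le B$. Put $\mu=\mathbb E[\Xi\mid\mathcal F,\Pi]$.

Apply Lemma 4 with $q=v$ and $\psi(x)=x-\widehat b$. The estimate $\widehat b$ is a function of $(\mathcal F,W,\Pi)$, so we may replace $\Xi$ by $\mu$ in the last term. The Cauchy–Schwarz inequality gives
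$$m\le m\varepsilon+\varepsilon\big(\mathbb E\|W^\top\mu v\|^2\big)^{1/2}. \tag{14}$$
For $i\ne j$, conditional independence yields
$$\mathbb E\,\mu_{*i}^\top WW^\top\mu_{*j}=\mathbb E\,\Xi_{*i}^\top WW^\top\Xi_{*j}=0.$$
Hence $\mathbb E\|W^\top\mu v\|^2=\frac1p\mathbb E\|W^\top\mu\|_F^2$. By (9), applied given $\mathcal F$, and Jensen's inequality,
$$\mathbb E\|W^\top\mu\|_F^2\le2m\,\mathbb E\|\mu\|_F^2+\mathbb E\operatorname{tr}(\overline D'\,\Xi\Xi^\top)\le4mB+12\max\{p,m\}B\le8dB.$$
The middle inequality uses Proposition 8(a), and Lemma 5 with the roles of $\Xi$ and $W$ exchanged. Substituting in (14), with $p\ge K/4$ and $m\ge d/5$, gives
$$\varepsilon\ge\Big(1+\sqrt{800B/(Kd)}\Big)^{-1}.$$
Thus the risk is at least $c\min\{1,Kd/B\}$. Taking the larger of the two lower bounds proves the theorem. ∎
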